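\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\ba}{\mathbf a}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\uu}{\mathsf u}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Green generators of inverses of band matrices:\\
linear and nearly optimal algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse of an invertible $N\times N$ matrix $A$ with $r$ subdiagonals is a
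lower Green matrix. The algorithms of Boito and Eidelman compute its generators
at a cost that is linear in $N$ for a two-sided band, but quadratic for a
one-sided band, even if $A$ is sparse. We show that, over any field and for any
such $A$ with $\nu$ nonzero entries, compactly stored generators can be computed
in $O(r\nu+r^2N)$ exact operations. If $A$ has $s\ge r$ superdiagonals and
$r=s^\beta$, we compute the same generators as Boito and Eidelman in
$O(Ns^{\omega(\beta)-1+\eps})$ operations, where $\omega(\beta)$ is the exponent
of rectangular matrix multiplication. For infinite fields and $N\ge2r$ we prove
that every algebraic algorithm needs $\Omega(Ns^{\omega(\beta)-1})$ operations.
With classical matrix products, the real QR version of the second algorithm
costs $O(r\nu+r^2N\log N)$ and is forward stable.
\end{abstract}

\section{Introduction}

By a theorem of Asplund \cite{Asplund}, the inverses of matrices with $r$
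subdiagonals are exactly the invertible lower Green matrices of order $r$. The
entries of such an inverse below its $r$-th superdiagonal are described by
quasiseparable generators \cite{EGH}. Boito and Eidelman \cite{BE} compute these
generators from a QR factorization of $A$ or, when all leading principal minors
are nonzero, from an LU factorization. They later used Green generators to
derive decay bounds \cite{BE2}.

The algorithms in \cite{BE} form the upper triangular factor $R$. This is
harmless for a narrow two-sided band, but for a one-sided band $R$ is usually
full. For example, let the first row of $A$ consist of ones, let the subdiagonal
entries be $-1$, and let all other entries vanish. Then $A$ has $2N-1$ nonzero
entries, whereas its LU factor $R$ is a full triangle of ones. If $A$ has
$s\ge r$ superdiagonals, the usual factorizations take $O(Nsr)$ operations.
Standard blocking lowers this to $O(Nsr^{\omega-2+\eps})$, where $\omega$ is the
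exponent of matrix multiplication; see \cite{PS,PSV} for bounds of this type in
quasiseparable arithmetic.

There are known ways to avoid $R$ under additional hypotheses. If the $r$-th
subdiagonal has no zero entry, the problem reduces to triangular substitutions
with $r$ right-hand sides, whose cost is linear in the number of nonzero
entries. This is the principle of Hyman's method \cite[Chapter 14]{Higham} and
of the formulas in \cite{Ikebe,VS}. Stewart's divide-and-conquer method
\cite{Stewart} solves block Hessenberg systems using mainly the original blocks,
so it benefits from sparsity and from Toeplitz structure. It needs the diagonal
submatrices met in the recursion to be invertible, and it is known to be stable
for block diagonally dominant matrices and for M-matrices \cite{vMS}.

The aim of this paper is to improve the inversion theorems of \cite{BE} without
any hypothesis on subdiagonal entries or minors. Let $A$ be invertible, with
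$r$ subdiagonals, $s\ge r$ superdiagonals and $\nu$ nonzero entries. The
one-sided case is $s=N-1$. Write $r=s^\beta$, and let $\omega(\beta)$ be the
exponent for multiplying a $t\times t$ matrix by a $t\times t^\beta$ matrix.
Generators are returned in a compact form of total size $O(rN)$. We prove the
following.
\begin{enumerate}
\item Over any field, lower Green generators of $A^{-1}$ can be computed in
$O(r\nu+r^2N)$ exact operations (Theorem \ref{linear}). Thus, for fixed $r$,
the complexity is linear in the size of the data for one-sided bands as well.
\item The QR and LU generators of \cite{BE} can be computed in
$O(Ns^{\omega(\beta)-1+\eps})$ operations, and also in $O(r\nu+r^2N\log N)$
operations (Theorem \ref{main} and Corollary \ref{cost}). The LU version
extends to every invertible $A$ over any field.
\item If the field is infinite and $N\ge 2r$, every algebraic algorithm for
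lower Green generators needs $\Omega(Ns^{\omega(\beta)-1})$ operations in the
worst case (Theorem \ref{lower}).
\item With classical matrix products, the real QR version has relative forward
error at most $N^{O(1)}\uu\,\kappa_2(A)$, where $\uu$ is the unit roundoff,
provided this quantity is at most one (Theorem \ref{stable}). Stability is
studied only experimentally in \cite{BE}.
\end{enumerate}

The blocked bound quoted above has $2+\beta(\omega-2)$ in place of
$\omega(\beta)$. Unless $\omega=2$, the new exponent is strictly smaller for all
$0<\beta<1$. Indeed, $\omega(\beta)$ is convex \cite{LR} and equals $2$ for
$\beta\le0.321$ \cite{VXXZ}. For instance, a dense one-sided band matrix with
$r\le N^{0.32}$ is handled in $O(N^{2+\eps})$ operations, which is essentially
the cost of reading it. The preprint \cite{OAI} extends the range in which
$\omega(\beta)=2$ to $\beta\le0.465$ in characteristic zero; our proofs do not
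depend on it. For $s=r$ the exponent agrees with the blocked one, and the
contribution in that case is the lower bound.

Section \ref{sec:prelim} fixes the notation. The algorithm of linear complexity
is derived in Section \ref{sec:linear}, and the fast QR and LU algorithms in
Section \ref{sec:fast}. Section \ref{sec:lower} contains the lower bound and
Section \ref{sec:round} the error analysis.

\section{Band matrices, Green generators and matrix products}\label{sec:prelim}

Let $F$ be a field, let $1\le r\le s<N$, and set $n=N-r$. We denote by
$\cB(N,r,s)$ the set of $N\times N$ matrices over $F$ such that $A(i,j)=0$
whenever $i-j>r$ or $j-i>s$. Throughout, $A\in\cB(N,r,s)$ is invertible and
$B=A^{-1}$. Column $k$ of $A$ has $\nu_k$ nonzero entries and
$\nu=\sum_k\nu_k$. In bounds involving $\nu$, the matrix is given by the list of
these entries.

Consider $r$-dimensional rows $p(k)$, $r$-dimensional columns $q(k)$ and
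$r\times r$ matrices $a(k)$, $k=1,\dots,n$, together with an $r\times r$ matrix
$p(n+1)$. Set
\begin{equation}\label{Pk}
P_{n+1}=p(n+1),\qquad P_k=\mat{p(k)\\ P_{k+1}a(k)},\quad k=n,\dots,1.
\end{equation}
As in \cite{BE}, these elements are called \emph{lower Green generators} of $B$
if
\begin{equation}\label{gen}
B(:,1:r)=P_1,\qquad B(k+1:N,k+r)=P_{k+1}q(k),\quad k=1,\dots,n.
\end{equation}
They determine all the entries $B(i,j)$ with $j-i<r$. In our algorithms every
$a(k)$ with $k\ge2$ is a $0/1$ matrix with at most $r$ ones plus a matrix of
rank at most one, and it is stored by means of $O(r)$ numbers. Writing out all
the $a(k)$ in full would add $O(r^2N)$ operations.

Let $\langle x,y,z\rangle$ denote the multiplication of an $x\times y$ matrix by
a $y\times z$ matrix. The \emph{rank} of a bilinear map is the least number of
products of a linear form in the first argument by a linear form in the second
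whose span contains all its components. For $0\le\beta\le1$, the exponent
$\omega(\beta)$ is the infimum of the numbers $\tau$ such that
$\langle t,t,\lceil t^\beta\rceil\rangle$ has rank $O(t^\tau)$ over $F$, and
$\omega=\omega(1)$. We use the following standard facts \cite{BCS,LR}. The rank
is invariant under permutations of the three dimensions, and each of the
corresponding products can be computed in $O(t^{\omega(\beta)+\eps})$ operations
for every $\eps>0$. Moreover $\omega(0)=2$ and
\begin{equation}\label{lip}
\omega(\beta')\le\omega(\beta)\le\omega(\beta')+\beta-\beta',
\qquad \beta'\le\beta.
\end{equation}
From now on $\beta$ is defined by $r=s^\beta$, with $\beta=1$ if $s=1$. Implied
constants may depend on $\eps$, but not on $N,r,s$.

\begin{lemma}\label{rect}
Let $r\le t\le s$ and $\eps>0$. A $t\times t$ matrix can be multiplied by $r$
columns, or by $r$ rows, in $O(t\,s^{\omega(\beta)-1+\eps})$ operations.
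\end{lemma}

\begin{proof}
Let $\beta'$ be the largest multiple of $\eps/2$ not exceeding $\beta$. It takes
finitely many values for fixed $\eps$. Split the $r$ vectors into at most
$2r/t^{\beta'}$ groups of size at most $\lceil t^{\beta'}\rceil$. The total cost
is $O(t\,r\,t^{\omega(\beta')-1-\beta'+\eps/2})$. The last exponent is positive,
so we may replace its base $t$ by $s$. Now use $r=s^\beta$,
$\beta-\beta'<\eps/2$ and $\omega(\beta')\le\omega(\beta)$.
\end{proof}

We also fix $\theta>2$ such that matrices of order $t$ are multiplied in
$O(t^\theta)$ operations. Classical multiplication corresponds to $\theta=3$.
Any invertible matrix of order $t$ can then be inverted in $O(t^\theta)$
operations \cite{BH}.

\section{The inversion with linear complexity}\label{sec:linear}

\subsection{A sparse transform}

We look for a sparse matrix $G$ such that $GA$ is upper triangular. As in
projection methods \cite{BM}, we update the transform and leave $A$ unchanged.
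The pivot is always taken in the lowest possible row, which is the rule that
leads to the Bruhat decomposition. That decomposition was used by Pernet and
Storjohann \cite{PS} to compress a given quasiseparable matrix.

\begin{theorem}\label{transform}
Let $A$ be an invertible matrix with $r$ subdiagonals over any field. Set
$y_i=e_i^T$, $i=1,\dots,N$, and for $k=1,\dots,N$ perform the following.

1. For each $i\le\min(k+r,N)$ different from $\sigma(1),\dots,\sigma(k-1)$,
compute $d_i=y_iA(:,k)$.

2. Let $\sigma(k)$ be the largest of these $i$ with $d_i\ne0$. Set
$g_k=y_{\sigma(k)}$ and $x_k=d_{\sigma(k)}$.

3. For each of these $i$ with $i<\sigma(k)$, replace $y_i$ by
$y_i-(d_i/x_k)g_k$.

Then $\sigma$ is a well-defined permutation. If $G$ is the matrix with rows
$g_1,\dots,g_N$, then $R=GA$ is upper triangular with diagonal entries $x_k$.
The row $g_k$ vanishes outside the positions $\sigma(k),\dots,k+r$, and the
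numbers $\lambda_k=k+r-\sigma(k)+1$ satisfy
\begin{equation}\label{length}
\lambda_1+\dots+\lambda_N=(r+1)N.
\end{equation}
The procedure takes $O(r\nu+r^2N)$ operations.
\end{theorem}

\begin{proof}
We claim that after step $k$ the following properties hold.
\begin{enumerate}
\item[(a)] The rows $y_1,\dots,y_N$ form a unit upper triangular matrix.
\item[(b)] If $i>k+r$, then $y_i=e_i^T$. If $i\le k+r$, then $y_i$ vanishes
beyond position $k+r$.
\item[(c)] If $i\notin\{\sigma(1),\dots,\sigma(k)\}$, then $y_iA(:,1:k)=0$.
\end{enumerate}
They are clear for $k=0$. Assume them after step $k-1$. For $i>k+r$ we have
$y_iA(:,k)=A(i,k)=0$. If all the $d_i$ were zero, then $N-k+1$ linearly
independent rows $y_iA$ would vanish in their first $k$ positions, which is
impossible. Hence $\sigma(k)$ exists. By (a) and (b), the row $g_k$ has the
stated support. Its multiples are subtracted only from rows with
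$i<\sigma(k)$, so (a) and (b) are preserved. Property (c) follows from Step 3
for $i<\sigma(k)$, and from the choice of $\sigma(k)$ for $i>\sigma(k)$.

By (c), $g_kA(:,1:k-1)=0$, so $R$ is upper triangular with $R(k,k)=x_k$. Since
$\sigma$ is a permutation, $\sum_k(k-\sigma(k))=0$, and this gives
(\ref{length}). At most $r+1$ indices $i$ take part in step $k$, so that step
costs $O(r\nu_k+r\lambda_k)$. Summation over $k$ completes the proof.
\end{proof}

\subsection{The generators}

Individual rows of $G$ may be long, but their average length is at most $r+1$.
It turns out that we also need at most $r$ entries from each row of $R^{-1}$.
Their positions are given by the sets
\[
\cK_i=\{k:\ i\le k\le N,\ \sigma(k)\le i+r-1\},\qquad i=1,\dots,N,
\]
listed in increasing order. Every $k<i$ satisfies $\sigma(k)\le i+r-1$. Hence
$|\cK_i|=(i+r-1)-(i-1)=r$ for $i\le n+1$. For $i\ge n+1$ we have
$\cK_i=\{i,\dots,N\}$.

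\begin{theorem}\label{linear}
Let $A$ be an invertible matrix with $r$ subdiagonals and $\nu$ nonzero entries
over any field. Lower Green generators of $A^{-1}$ are obtained in
$O(r\nu+r^2N)$ operations as follows.

1. Compute $\sigma$, $g_k$ and $x_k$ by Theorem \ref{transform}.

2. For each $k=1,\dots,N$ set $z=0\in F^N$, and for the indices $i$ with
$\max(1,\sigma(k)-r+1)\le i\le k$, in decreasing order, compute
\begin{equation}\label{back}
Z(i,k)=\frac{\delta_{ik}-g_iz}{x_i},\qquad z\leftarrow z+A(:,i)Z(i,k).
\end{equation}

3. With $Z(i,k)=0$ for $k<i$, set $p(n+1)=Z(n+1:N,n+1:N)$ and
\[
p(i)=Z(i,\cK_i),\quad a(i)=I_N(\cK_{i+1},\cK_i),\quad
q(i)=G(\cK_{i+1},i+r),\qquad i=1,\dots,n.
\]

4. Multiply $p(1)$ and $a(1)$ on the right by $G(\cK_1,1:r)$.
\end{theorem}

\begin{proof}
When $Z(i,k)$ is computed we have $g_iz=\sum_{l=i+1}^kR(i,l)Z(l,k)$. Thus
(\ref{back}) is back substitution for the $k$-th column of $R^{-1}$, stopped
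early, and we may write $Z=R^{-1}$. The computed entries are exactly those with
$k\in\cK_i$, so all the data for Step 3 are available.

For $i\le n$ we have $\cK_i\setminus\{i\}\subset\cK_{i+1}$ and $Z(i+1:N,i)=0$.
Therefore
\[
Z(i+1:N,\cK_i)=Z(i+1:N,\cK_{i+1})\,a(i),
\]
and before Step 4 the matrices (\ref{Pk}) are $P_i=Z(i:N,\cK_i)$. Next we use
$B=ZG$. Since $Z(i:N,k)=0$ for $k<i$ and $G(k,j)=0$ for $j<\sigma(k)$, we get
\[
B(i:N,j)=Z(i:N,\cK_i)\,G(\cK_i,j),\qquad j\le i+r-1,\quad i\le n+1.
\]
For $i\ge2$ and $j=i+r-1$ this is the second relation in (\ref{gen}). For $i=1$
it gives the first relation once Step 4 has been performed.

One execution of (\ref{back}) costs $O(\lambda_i+\nu_i)$. This includes
resetting the affected entries of $z$ to zero before the next value of $k$. A
given $i$ occurs for $|\cK_i|\le r$ values of $k$. By (\ref{length}), Step 2
costs $O(r\nu+r^2N)$. Steps 3 and 4 cost $O(rN)$.
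\end{proof}

\noindent{\bf Remark.} We also obtain
$\det A=\operatorname{sgn}(\sigma)\,x_1\cdots x_N$. Running (\ref{back}) for
$i=N,\dots,1$, starting from $z=-b$ and omitting $\delta_{ik}$, gives $A^{-1}b$
in $O(\nu+rN)$ further operations. The pivots are chosen without regard to their
size, so this section is meant for exact arithmetic.

\section{The fast QR and LU algorithms}\label{sec:fast}

\subsection{The elementary transforms}

An \emph{elimination rule} assigns to each nonzero $\Delta\in F^{r+1}$, in
$O(r)$ operations, two columns $u,v$ such that $I-uv^T$ is invertible and maps
$\Delta$ to a multiple of $e_1$. We consider two such rules.

The \emph{QR rule}, for $F=\mathbb R$ or $\mathbb C$, takes a Householder
reflection. Square roots count as operations here.

The \emph{LU rule} works over any field. If $\Delta(1)\ne0$, it takes the Gauss
transform $u=\Delta-\Delta(1)e_1$, $v=e_1/\Delta(1)$. Otherwise it finds $j$
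with $\Delta(j)\ne0$ and takes $u=\Delta-e_1$, $v=e_1+e_j/\Delta(j)$. In both
cases $v^T\Delta=1$ and $v^Tu=0$, which gives the required properties.

Fix a rule and set $A^{(0)}=A$. For $k=1,\dots,n$ let $G_k$ be the transform
assigned to $\Delta_k=A^{(k-1)}(k:k+r,k)$, and set
\[
\tilde G_k=I_{k-1}\oplus G_k\oplus I_{n-k},\qquad
A^{(k)}=\tilde G_kA^{(k-1)}.
\]
By induction, $A^{(k)}$ is invertible, its first $k$ columns vanish below the
diagonal, and its rows beyond $k+r$ are those of $A$. In particular no
$\Delta_k$ vanishes. Write $B^{(k)}=(A^{(k)})^{-1}$. The next lemma restates the
construction of \cite{BE} in a convenient form.

\begin{lemma}\label{BEgen}
Let $\mat{a(k)&q(k)}$ be the last $r$ rows of $G_k$, and set
\begin{equation}\label{pk}
p(k)=B^{(k-1)}(k,k:k+r-1)\quad(k\le n),\qquad p(n+1)=B^{(n)}(n+1:N,n+1:N).
\end{equation}
These are lower Green generators of $B$, and $P_k=B^{(k-1)}(k:N,k:k+r-1)$.
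\end{lemma}

\begin{proof}
Define $P_k$ by the last formula. Since $B^{(k)}(k+1:N,1:k)=0$ and
$B^{(k-1)}=B^{(k)}\tilde G_k$, we have
\[
B^{(k-1)}(k+1:N,k:k+r)=\mat{0&P_{k+1}}G_k=P_{k+1}\mat{a(k)&q(k)}.
\]
The first $r$ columns give (\ref{Pk}). The last column gives (\ref{gen}),
because right multiplication by $\tilde G_{k-1}\cdots\tilde G_1$ does not change
column $k+r$.
\end{proof}

The matrices $\mat{a(k)&q(k)}$ have full row rank, so together with $B$ they
determine the $p(k)$ uniquely. Hence the QR rule gives the generators of
\cite[Section 4]{BE}, with reflections as the unitary factors. If all leading
principal minors of $A$ are nonzero, the LU rule gives those of
\cite[Section 5]{BE}. We shall compute these generators without forming the
matrices $A^{(k)}$.

\subsection{The block step}

Set $m=\lceil n/r\rceil$ and $k_j=\min(jr,n)$, $j=0,\dots,m$. We partition the
row and column indices into the sets
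\begin{gather*}
\cI_0=\{1,\dots,r\},\qquad \cJ_{m+1}=\{n+1,\dots,N\},\\
\cJ_j=\{k_{j-1}+1,\dots,k_j\},\qquad \cI_j=\cJ_j+r,\qquad j=1,\dots,m.
\end{gather*}
The blocks $A_{il}=A(\cI_i,\cJ_l)$ vanish for $i>l$. For $j=1,\dots,m$ define
the matrix $\Gamma_j$ of order $|\cJ_j|+r$ and its parts by
\[
\tilde G_{k_j}\cdots\tilde G_{k_{j-1}+1}
=I_{k_{j-1}}\oplus\Gamma_j\oplus I_{n-k_j},\qquad
\Gamma_j=\mat{\Pi_j\\ \ba_j\ \ \bq_j},
\]
where $\ba_j$ is $r\times r$. Set $\bq_0=I_r$, $\ba_0=\ba_{m+1}=0$, and
$\ba^>_{ji}=\ba_{j-1}\cdots\ba_{i+1}$ for $j>i$, an empty product being $I_r$.
Finally, let
\[
\bp_j=B^{(k_{j-1})}(\cJ_j,k_{j-1}+1:k_{j-1}+r),\qquad j=1,\dots,m+1.
\]

The matrices $Y_j=A^{(k_j)}(k_j+1:k_j+r,:)$ satisfy $Y_0=A(\cI_0,:)$ and
$Y_j=\ba_jY_{j-1}+\bq_jA(\cI_j,:)$. The proof of Lemma \ref{BEgen}, with
$\Gamma_j$ in place of $G_k$, shows that $P_{k_{j-1}+1}$ consists of $\bp_j$
followed by $P_{k_j+1}\ba_j$. Consequently
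\begin{equation}\label{YP}
Y_{j-1}=\sum_{i<j}\ba^>_{ji}\bq_iA(\cI_i,:),\qquad
P_{k_j+1}=\operatorname{col}\bigl(\bp_l\ba^>_{lj}\bigr)_{l=j+1}^{m+1}.
\end{equation}
The $j$-th group of steps interacts with the rest of $A$ only through three
matrices of size at most $r\times r$, namely
\begin{equation}\label{CDE}
C_j=\sum_{i<j}\ba^>_{ji}\bq_iA_{ij},\qquad
D_j=\sum_{l>j}A_{jl}\bp_l\ba^>_{lj},\qquad
E_j=\sum_{i<j<l}\ba^>_{ji}\bq_iA_{il}\bp_l\ba^>_{lj}.
\end{equation}

\begin{lemma}\label{local}
We have $p(n+1)=\bp_{m+1}=C_{m+1}^{-1}$. For $1\le j\le m$, each of the
following tasks takes $O(r^\theta)$ operations.

(a) Given $C_j$ and $A_{jj}$, compute $\Gamma_j$ and $a(k),q(k)$, $k\in\cJ_j$.

(b) Given in addition $D_j$ and $E_j$, compute $\bp_j$ and $p(k)$, $k\in\cJ_j$.
\end{lemma}

\begin{proof}
By (\ref{YP}), $C_j=Y_{j-1}(:,\cJ_j)$. Thus $C_{m+1}$ is the last diagonal block
of the block upper triangular matrix $A^{(n)}$, which proves the first claim.

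(a) Let $b=|\cJ_j|$. The transforms $G_k$, $k\in\cJ_j$, are those produced by
the rule in the reduction
\begin{equation}\label{panel}
\Gamma_j\mat{C_j\\A_{jj}}=\mat{R_j\\0},
\end{equation}
where $R_j$ is upper triangular of order $b$. Padding the vectors with zeros,
write $\Gamma_j=(I-u_bv_b^T)\cdots(I-u_1v_1^T)$ and set
$w_t=(I-u_bv_b^T)\cdots(I-u_{t+1}v_{t+1}^T)u_t$. Then
\begin{equation}\label{WY}
(I-u_bv_b^T)\cdots(I-u_tv_t^T)=I-\sum_{l\ge t}w_lv_l^T,\qquad t=1,\dots,b.
\end{equation}
We compute the matrices $W,V$ with columns $w_t,v_t$ by the recursion used for
QR factorization in \cite{EG}. To treat $h>1$ consecutive columns, first treat
the left half, obtaining $W',V'$. Then multiply the right half by
$I-W'(V')^T$ and treat it, obtaining $W'',V''$. Return
\[
W=\mat{W'-W''\bigl((V'')^TW'\bigr)&W''},\qquad V=\mat{V'&V''}.
\]
Apart from the two recursive calls this costs $O(rh^{\theta-1})$, and a single
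column costs $O(r)$. Since $\theta>2$, the total is $O(r^\theta)$, and the same
bound holds for forming $\Gamma_j=I-WV^T$.

(b) The trailing submatrix of $A^{(k_j)}$ on the indices greater than $k_{j-1}$
has the form $\mat{R_j&X\\0&S}$, and its inverse is the corresponding submatrix
of $B^{(k_j)}$. Here $S^{-1}(:,1:r)=P_{k_j+1}$, and $X$ consists of the columns
$k_j+1,\dots,N$ of $\Pi_j\mat{Y_{j-1}\\A(\cI_j,:)}$. By (\ref{YP}) and
(\ref{CDE}), the matrix $H_j=B^{(k_j)}(\cJ_j,k_{j-1}+1:k_j+r)$ is therefore
determined by
\begin{equation}\label{Hj}
R_jH_j=\mat{I_b&\ -\Pi_j\mat{E_j\\D_j}}.
\end{equation}
For $k\in\cJ_j$ we have $B^{(k-1)}=B^{(k_j)}\tilde G_{k_j}\cdots\tilde G_k$.
Hence $\bp_j=H_j\Gamma_j(:,1:r)$. By (\ref{pk}) and (\ref{WY}), the row
$p(k_{j-1}+t)$ consists of the entries $t,\dots,t+r-1$ in row $t$ of
\[
H_j-\operatorname{triu}(H_jW)\,V^T,
\]
where $\operatorname{triu}$ keeps the upper triangle, including the diagonal.
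All this requires one inversion and a bounded number of products of order at
most $2r$.
\end{proof}

\subsection{The inversion algorithm}

It remains to evaluate the sums (\ref{CDE}), whose factors become known only
gradually. We use a dyadic partition of the upper part of $A$, as in online
convolution \cite{HLS} and in Stewart's method \cite{Stewart}. The main point is
that the double sums $E_j$ need no products with $A$ beyond those already used
for $C_j$ and $D_j$.

Let $h_*$ be the least power of two with $h_*\ge4s/r$. Since
$\min\cJ_l>(l-2)r$ and $\max\cI_i\le(i+1)r$, we have $A_{il}=0$ for $l-i>h_*$.
For $c=1,\dots,m+1$ set
\[
h_c=\gcd(c,h_*),\quad \cL_c=\{c-h_c,\dots,c-1\},\quad
\cR_c=\{c,\dots,\min(c+h_c-1,m+1)\}.
\]
We call the submatrix $(A_{il})_{i\in\cL_c,\,l\in\cR_c}$ the $c$-th \emph{tile}
of $A$.

\begin{lemma}\label{tiles}
The sets $\cL_c\times\cR_c$ are disjoint, and they cover all pairs
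$0\le i<l\le m+1$ with $l-i\le h_*$. Moreover
$\sum_ch_cr=O(N\log(2s/r))$.
\end{lemma}

\begin{proof}
Let $2^e$ be the highest power of two that divides an integer in $(i,l]$. This
integer $c$ is unique, because an even multiple of $2^e$ lies between any two
odd ones. Neither $c-2^e$ nor $c+2^e$ lies in $(i,l]$, so $c-i\le2^e$ and
$l-c<2^e$. If $l-i\le h_*$, it follows that $(i,l)\in\cL_c\times\cR_c$.
Conversely, if $(i,l)\in\cL_{c'}\times\cR_{c'}$, then $c'$ is the only multiple
of $h_{c'}$ in $(i,l]$, and so $c'=c$. Finally, $h_c$ takes at most
$1+\log_2h_*$ values, the value $h$ is taken at most $(m+1)/h$ times, and
$(m+1)r\le2N$.
\end{proof}

We multiply each tile once by $r$ rows and once by $r$ columns, obtaining the
blocks
\begin{equation}\label{ST}
S^c_l=\sum_{i\in\cL_c}(\ba^>_{ci}\bq_i)A_{il}\quad(l\in\cR_c),\qquad
T^c_i=\sum_{l\in\cR_c}A_{il}(\bp_l\ba^>_{l,c-1})\quad(i\in\cL_c).
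\end{equation}
From these we form $r\times r$ matrices $\Phi^c_i$, $i\in\cL_c$, and $\Psi^c_l$,
$l\in\cR_c$, by the recursions
\begin{align}
\Phi^c_{\min\cL_c}&=0,&
\Phi^c_{i+1}&=\ba_i\Phi^c_i+\bq_iT^c_i,\label{Phi}\\
\Psi^c_{\max\cR_c}&=0,&
\Psi^c_{l-1}&=\Psi^c_l\ba_l+S^c_l\bp_l.\label{Psi}
\end{align}

\begin{theorem}\label{main}
Let $A\in\cB(N,r,s)$ be invertible and fix an elimination rule. The lower Green
generators of $A^{-1}$ from Lemma \ref{BEgen} are obtained as follows.

1. For $j=1,\dots,m+1$ compute $S^j_l$, $l\in\cR_j$, and
\begin{equation}\label{Cfast}
C_j=\sum_{c:\,j\in\cR_c}\ba^>_{j,c-1}S^c_j,
\end{equation}
and, if $j\le m$, apply Lemma \ref{local}(a).

2. Set $p(n+1)=\bp_{m+1}=C_{m+1}^{-1}$.

3. For $j=m,\dots,1$ perform the following.

3.1. Compute $T^{j+1}_i$ and $\Phi^{j+1}_i$ for $i\in\cL_{j+1}$, and $\Psi^c_j$
for all $c$ with $j\in\cR_c$.

3.2. Compute
\begin{equation}\label{DEfast}
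D_j=\sum_{c:\,j\in\cL_c}T^c_j\ba^>_{cj},\qquad
E_j=\sum_{c:\,j\in\cL_c}\Phi^c_j\ba^>_{cj}
+\sum_{c:\,j\in\cR_c}\ba^>_{j,c-1}\Psi^c_j,
\end{equation}
and apply Lemma \ref{local}(b).

The algorithm multiplies each tile at most once by $r$ rows and at most once by
$r$ columns, and it performs $O(Nr^{\theta-1}\log(2s/r))$ other operations.
\end{theorem}

\begin{proof}
By Lemma \ref{tiles}, every nonzero block $A_{il}$ with $i<l$ lies in exactly
one tile. We group the terms in (\ref{CDE}) by tiles and use the identity
\begin{equation}\label{split}
\ba^>_{li}=\ba^>_{l,c-1}\ba^>_{ci},\qquad i<c\le l.
\end{equation}
This gives (\ref{Cfast}) and the formula for $D_j$ at once.

The $c$-th tile contributes to $E_j$ only if $j\in\cL_c\cup\cR_c$. If
$j\in\cL_c$, we apply (\ref{split}) to $\ba^>_{lj}$. By (\ref{Phi}) the
contribution is
\[
\Bigl(\sum_{i\in\cL_c,\ i<j}\ba^>_{ji}\bq_iT^c_i\Bigr)\ba^>_{cj}
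=\Phi^c_j\ba^>_{cj}.
\]
If $j\in\cR_c$, we apply (\ref{split}) to $\ba^>_{ji}$. By (\ref{Psi}) the
contribution is
\[
\ba^>_{j,c-1}\sum_{l\in\cR_c,\ l>j}S^c_l\bp_l\ba^>_{lj}
=\ba^>_{j,c-1}\Psi^c_j.
\]
This proves (\ref{DEfast}).

Next we check that every quantity is known when it is needed. Pass $j$ of Step 1
uses only $\ba_i,\bq_i$ with $i<j$ and $S^c$ with $c\le j$. Pass $j$ of Step 3
uses only the results of Step 1, the $\bp_l$ with $l>j$, the $T^c,\Phi^c$ with
$c>j$, and the $\Psi^c_{j+1}$.

For fixed $c$, each of the products $\ba^>_{ci}$, $i\in\cL_c$, and
$\ba^>_{l,c-1}$, $l\in\cR_c$, is obtained from a neighbouring one by a single
multiplication. So, apart from the two products in (\ref{ST}), the $c$-th tile
causes $O(h_c)$ sums and products of order at most $r$. Lemmas \ref{local} and
\ref{tiles} now give the operation count.
\end{proof}

\begin{cor}\label{cost}
Let $A\in\cB(N,r,s)$ be invertible. For any elimination rule, the generators
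from Lemma \ref{BEgen} can be computed within each of the following bounds:
\begin{enumerate}
\item[(i)] $O(Ns^{\omega(\beta)-1+\eps})$ operations, where $r=s^\beta$ and
$\eps>0$ is arbitrary;
\item[(ii)] $O(r\nu+Nr^{\theta-1}\log(2s/r))$ operations.
\end{enumerate}
\end{cor}

\begin{proof}
The $c$-th tile has at most $h_cr\le8s$ rows and columns. Split it into at most
$64$ parts of order at most $\min(h_cr,s)$. By Lemma \ref{rect}, its two
products cost $O(h_cr\,s^{\omega(\beta)-1+\eps/2})$. By Lemma \ref{tiles}, the
sum of these costs is within the bound (i). For the other operations take
$\theta=\omega+\eps/2$. From (\ref{lip}) and $\omega(\beta)\ge1+\beta$ we get
\[
\beta(\omega-1)\le\beta(\omega(\beta)-\beta)\le\omega(\beta)-1.
\]
Thus $r^{\omega-1}\le s^{\omega(\beta)-1}$, and (i) follows. Since the tiles are
disjoint, multiplying them as sparse matrices costs $O(r\nu)$ in total, which
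gives (ii).
\end{proof}

\section{The lower bound}\label{sec:lower}

By an \emph{algebraic algorithm} we mean a finite computation tree that uses
constants from $F$, the four arithmetic operations and tests for zero. If
$F=\mathbb R$ we also allow sign tests and square roots. This covers the LU rule
and the real QR rule. The algorithm may choose any generators, and it need not
return the $a(k)$.

\begin{theorem}\label{lower}
There is an absolute constant $\gamma_0>0$ with the following property. Let $F$
be infinite, $1\le r\le s<N$, $N\ge2r$ and $r=s^\beta$. Suppose that an
algebraic algorithm returns, for every invertible $A\in\cB(N,r,s)$, the elements
$p(k),q(k)$ of some set of lower Green generators of $A^{-1}$. Then its
worst-case number $L$ of operations satisfies
\[
L\ge\gamma_0\,Ns^{\omega(\beta)-1}.
\]
\end{theorem}

The proof hides many independent matrix products in one diagonal of $A^{-1}$.
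They are recovered by classical arguments of Baur and Strassen \cite{BS},
Strassen, and Sch\"onhage; see \cite[Chapters 7 and 15]{BCS}.

\begin{proof}
All constants in this proof are absolute. Let the input range over an affine
subspace of $\cB(N,r,s)$ that contains an invertible matrix. There is a nonempty
open subset on which the algorithm follows a single path and all computed values
are regular functions of the input. Indeed, going down the tree, each tested
value or radicand either vanishes identically or has no zeros on a smaller open
set. Square roots of identically vanishing values are replaced by $0$. Here we
use Zariski open sets and rational functions or, in the real case, balls and
analytic functions.

\emph{1. Dependence on the data.} The first entry of $p(1)$ is $B(1,1)$, and
\[
\partial B(1,1)/\partial A(i,j)=-B(1,i)B(j,1).
\]
Both factors are nonzero rational functions on $\cB(N,r,s)$, as upper and lower
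bidiagonal matrices show. Hence $B(1,1)$ depends on all the entries in the band,
and there are at least $(s+1)(N-s/2)\ge Ns/2+1$ of them. A value computed in $L$
operations depends on at most $L+1$ inputs, so
\begin{equation}\label{trivial}
L\ge Ns/2.
\end{equation}
By (\ref{lip}), $s^{\omega(\beta)-1}\le rs$. This proves the theorem for
$r\le3$, and we now assume $r\ge4$.

\emph{2. A family of band matrices.} Set
\[
\rho=\lfloor r/4\rfloor,\quad \ell=\max(1,\lfloor s/r\rfloor-1),\quad
d=\ell\rho,\quad g=(\ell+1)r,\quad t=\lfloor N/g\rfloor.
\]
Then $s/3\le\ell r\le s$ and $g\le\max(2r,s)\le\min(N,2s)$. Hence
\begin{equation}\label{sizes}
r\le7\rho,\qquad s\le21d,\qquad t\ge N/(4s).
\end{equation}
Among $1,\dots,\ell r$ there are $\ell(r-1-\rho)\ge2d$ integers whose remainder
modulo $r$ exceeds $\rho$. Choose $\xi_1<\dots<\xi_d<\eta_1<\dots<\eta_d$ among
them. Let $X,Y,Z$ be matrices of variables of sizes $\rho\times d$, $d\times d$
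and $d\times\rho$. Let $K$ be the $g\times g$ matrix whose only nonzero entries
are
\begin{gather*}
K(\alpha,\xi_i)=X(\alpha,i),\qquad K(\xi_i,\eta_j)=Y(i,j),\qquad
K(\eta_j,\ell r+\alpha-1)=Z(j,\alpha),\\
K(hr+\alpha-1,(h-1)r+\alpha-1)=1,\qquad h=2,\dots,\ell,
\end{gather*}
where $1\le\alpha\le\rho$ and $1\le i,j\le d$. The variables lie on the first
$\ell r\le s$ superdiagonals, and the ones lie on the $r$-th subdiagonal.

The indices $\alpha$, $\xi_i$, $\eta_j$ and $hr+\alpha-1$, $1\le h\le\ell$, are
all distinct. So the directed graph of $K$ is acyclic, and the entry $(i,j)$ of
$(I-K)^{-1}=\sum_eK^e$ is the sum of the weights of the paths from $i$ to $j$.
A path contains at most three variable edges. If it contains three, it starts at
some $\alpha$, uses an entry of $Z$ in some column $\alpha'$, and ends at some
$hr+\alpha'-1$. Its end equals $\alpha+r-1$ exactly when $h=1$ and
$\alpha'=\alpha$.

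Take $t$ copies $K_1,\dots,K_t$ in disjoint variables, and let
$A=I-(K_1\oplus\dots\oplus K_t\oplus0)$. This matrix belongs to $\cB(N,r,s)$ and
is always invertible. By the description of the paths,
\begin{equation}\label{trace}
f:=\sum_{i=1}^{n+1}B(i,i+r-1)=\sum_{\mu=1}^t\operatorname{tr}(X_\mu Y_\mu Z_\mu)
+(\text{terms of degree at most }2).
\end{equation}

\emph{3. Recovering the products.} By (\ref{gen}), $B(1,r)$ is an entry of
$p(1)$, and $B(k+1,k+r)$ is the first row of $p(k+1)$ times $q(k)$. Hence, on an
open set, $f$ is computed without branching in $L+2rN$ operations. This number
is at most $5L$ by (\ref{trivial}). By the Baur--Strassen theorem, all first
partial derivatives of a function can be computed at a constant multiple of the
cost of the function. Its proof is the chain rule applied in reverse order, and
it also covers square roots, since $(\sqrt x)'=1/(2\sqrt x)$. Thus the
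derivatives of $f$ are computed in $O(L)$ operations.

Expand all the values in this computation in Taylor series at a point of the
open set. The quadratic part of the result of an operation is a linear
combination of the quadratic parts of its arguments and of at most three
products of their linear parts. So all quadratic parts lie in the span of $O(L)$
products of linear forms. By (\ref{trace}), the quadratic part of
$\partial f/\partial Z_\mu(j,\alpha)$ is the $(\alpha,j)$ entry of the product
of the increments of $X_\mu$ and $Y_\mu$. Keeping only the terms that are
bilinear in the $X$ and $Y$ variables at most doubles the number of products.
Therefore the direct sum of $t$ copies of $\langle\rho,d,d\rangle$ has rank
$\Lambda=O(L)$.

\emph{4. From the direct sum to the exponent.} Let
$\lambda=\lceil\Lambda/t\rceil$. We claim that $t$ copies of
$\langle\rho^k,d^k,d^k\rangle$ have rank at most $t\lambda^k$. This holds for
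$k=1$. Applying the case $k=1$ to block matrices reduces $t$ products with
exponent $k+1$ to $\lambda$ groups of $t$ products with exponent $k$, so the
claim follows by induction. By (\ref{sizes}), the rank of
$\langle r^k,s^k,s^k\rangle$ is at most $t(7\cdot21^2\lambda)^k$ for all $k$.
Letting $k\to\infty$ gives $s^{\omega(\beta)}\le7\cdot21^2\lambda$. Hence
\[
\frac N{4s}\,s^{\omega(\beta)}\le t\,s^{\omega(\beta)}
\le7\cdot21^2(\Lambda+t)=O(L),
\]
where we used $t\le N\le2L$.
\end{proof}

Under the hypotheses of Theorem \ref{lower}, the bound in Corollary
\ref{cost}(i) is therefore optimal up to the factor $s^\eps$. In particular,
over an infinite field the cost $O(Nr^{1+\eps})$ is attainable for two-sided
band matrices of order $r$, for every $\eps>0$, if and only if $\omega=2$.

\section{Rounding errors}\label{sec:round}

Let $F=\mathbb R$. We run the algorithm of Theorem \ref{main} with the QR rule
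and classical (dense or sparse) matrix products. In the block steps the
reflections are applied one at a time: to the matrix in (\ref{panel}), to the
identity in order to form $\Gamma_j$, and to $H_j$ in order to form $p(k)$ and
$\bp_j$. The system (\ref{Hj}) is solved by back substitution, and $C_{m+1}$ is
inverted through its Householder QR factorization. A block step then costs
$O(r^3)$, so the total cost is $O(r\nu+r^2N\log(2s/r))$. We use the standard
model of floating point arithmetic with unit roundoff $\uu$, without overflow or
underflow. Norms are spectral norms, and hats denote computed quantities.

\begin{theorem}\label{stable}
There is an absolute constant $\gamma_1$ with the following property. Let
$A\in\cB(N,r,s)$ be real and invertible, let $\kappa=\|A\|\,\|A^{-1}\|$, and
assume $N^{\gamma_1}\uu\kappa\le1$. Then the algorithm just described runs to
completion, and the entries $\hat B(i,j)$ defined through (\ref{gen}) by the
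computed generators satisfy
\[
|\hat B(i,j)-B(i,j)|\le N^{\gamma_1}\uu\,\kappa\,\|A^{-1}\|,\qquad j-i<r.
\]
\end{theorem}

\begin{proof}
By homogeneity we may assume $\|A\|=1$. We write $\cE(x)$ for a quantity of norm
at most $N^\gamma\uu x$, with $\gamma$ an absolute constant. Since $N\ge2$, this
notation absorbs constant factors. We choose $\gamma_1$ sufficiently large
compared with the finitely many exponents $\gamma$ that occur.

We use the following facts \cite[Chapters 3, 8 and 19]{Higham}. A product $XY$
is computed with error $\cE(\|X\|\|Y\|)$. Back substitution or Householder QR
for a system $MX=M'$ leaves a residual $\cE(\|M\|\|\hat X\|)$. Each computed
reflection equals $\bar G_k+\cE(1)$ for an exactly orthogonal $\bar G_k$.
Applying at most $N$ computed reflections to a matrix $X$, with eliminated
entries set to zero, gives the exact result for the $\bar G_k$ up to
$\cE(\|X\|)$. If a computed $\Delta_k$ vanishes we take the identity as the
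transform; it will follow below that this does not happen.

\emph{1. The sums.} Form $\bar\Gamma_j,\bar\Pi_j,\bar\ba_j,\bar\bq_j$ exactly
from the $\bar G_k$. They have norm at most one and differ from their computed
counterparts by $\cE(1)$. Let $C'_j,D'_j,E'_j$ be the exact sums (\ref{CDE})
formed with $\bar\ba_i$, $\bar\bq_i$ and $\hat\bp_l$. Let $\tau$ be the largest
norm of $\hat H_1,\dots,\hat H_m,\hat\bp_{m+1}$, so that
$\|\hat\bp_l\|\le2\tau$.

The formulas (\ref{ST})--(\ref{DEfast}) only regroup the terms of (\ref{CDE});
no term is added and later cancelled. Each sum has $O(N^2)$ terms with $O(N)$
factors, so its evaluation unfolds into an expression tree with $O(N^3)$ matrix
operations. By induction on this tree, the rounding error is $\cE(x)$, where $x$
is the sum over the terms of the products of the norms of their factors. All
factors other than $\hat\bp_l$ have norm at most $1+\cE(1)$. Therefore
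\begin{equation}\label{sums}
\hat C_j=C'_j+\cE(1),\qquad \hat D_j=D'_j+\cE(\tau),\qquad
\hat E_j=E'_j+\cE(\tau).
\end{equation}
The first relation involves only Step 1 of the algorithm.

\emph{2. The forward sweep.} Let $\bar G$ be the orthogonal $N\times N$ product
of the embedded $\bar G_k$. Apply the first $j-1$ groups of these exact
transforms to $A(:,\cJ_j)$, $j\le m$. The rows beyond $k_{j-1}$ then consist of
$C'_j$, $A_{jj}$ and zeros. By (\ref{sums}), the $j$-th group turns them into
$\hat R_j$ followed by zeros, up to $\cE(1)$. Later groups act orthogonally on
the rows beyond $k_j$. The last diagonal block of $\bar GA$ is $C'_{m+1}$.

Partition the rows and columns of $\bar GA$ by the sets $\cJ_j$. Replace its
diagonal blocks by $\hat R_1,\dots,\hat R_m,\hat C_{m+1}$ and the blocks below
them by zero, and call the result $\bar R$. We have shown that
$\bar R=\bar GA+\cE(1)$. Hence
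\begin{equation}\label{near}
\|\bar R\|\le2,\qquad \|\bar R^{-1}\|\le2\kappa,\qquad
\bar B:=\bar R^{-1}\bar G=B+\cE(\kappa^2).
\end{equation}
The inverses of the diagonal blocks also have norm at most $2\kappa$, so the
algorithm does not break down.

Set $\bar B^{(n)}=\bar R^{-1}$, and obtain $\bar B^{(k-1)}$ from $\bar B^{(k)}$
by right multiplication with the embedded $\bar G_k$. Then
$\bar B^{(k)}(k+1:N,1:k)=0$. So the proof of Lemma \ref{BEgen} applies and gives
generators $\bar p(k),\bar q(k),\bar a(k)$ of $\bar B$. Define $\bar P_k$ and
$\bar H_j$ as the same submatrices of the $\bar B^{(k)}$ as before.

\emph{3. The backward sweep.} Let $\bar R_{[j]}$ be the trailing submatrix of
$\bar R$ on the indices greater than $k_{j-1}$. Set
\begin{gather*}
P'_j=\operatorname{col}\bigl(\hat\bp_l\bar\ba^>_{lj}\bigr)_{l>j},\qquad
\zeta_j=\|\bar R_{[j+1]}(P'_j-\bar P_{k_j+1})\|,\\
M_j=\mat{\bar H_j\\ 0\ \ \bar P_{k_j+1}},\qquad
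M'_j=\mat{\hat H_j\\ 0\ \ P'_j}.
\end{gather*}
We have $\zeta_m=\|\hat C_{m+1}\hat\bp_{m+1}-I\|=\cE(\tau)$. The first block row
of $\bar R_{[j]}M_j$ is $\mat{I&0}$, because $\bar R\bar B^{(k_j)}$ agrees with
the identity in its first $k_j$ rows. By (\ref{Hj}) and (\ref{sums}), the first
block row of $\bar R_{[j]}M'_j$ is
\[
\hat R_j\hat H_j+\mat{0&\ \bar\Pi_j\mat{E'_j\\D'_j}}=\mat{I&0}+\cE(\tau).
\]
It follows that
\begin{equation}\label{res}
\|\bar R_{[j]}(M'_j-M_j)\|\le\zeta_j+\cE(\tau).
\end{equation}
Moreover $\bar P_{k_{j-1}+1}=M_j\bar\Gamma_j(:,1:r)$ and
$P'_{j-1}=M'_j\bar\Gamma_j(:,1:r)+\cE(\tau)$. Since $\bar\Gamma_j$ is
orthogonal, we get $\zeta_{j-1}\le\zeta_j+\cE(\tau)$, uniformly in $j$. Summing
at most $N$ such inequalities gives $\zeta_j=\cE(\tau)$ for all $j$.

By (\ref{near}) and (\ref{res}), $\hat H_j=\bar H_j+\cE(\kappa\tau)$, and
likewise $\hat\bp_{m+1}=\bar p(n+1)+\cE(\kappa\tau)$. Thus
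$\tau\le2\kappa+\cE(\kappa\tau)$, and the hypothesis on $\uu\kappa$ gives
$\tau\le4\kappa$. The rows $\hat p(k)$, $k\le n$, are obtained from the
$\hat H_j$ by reflections. Hence $\hat p(k)=\bar p(k)+\cE(\kappa^2)$ for all
$k$. Finally, $\bar a(k)$ and $\bar q(k)$ have norm at most one and are computed
up to $\cE(1)$. Each entry in (\ref{gen}) is a product of at most $N+1$
generators, so $\hat B(i,j)=\bar B(i,j)+\cE(\kappa^2)$. Together with
(\ref{near}) and $\|A^{-1}\|=\kappa$, this completes the proof.
\end{proof}

\section{Conclusions and future work}

Green generators of the inverse of a band matrix can be found without forming
its upper triangular factor. For fixed $r$, this makes the cost in exact
arithmetic linear in the number of nonzero entries for every invertible
one-sided band matrix. For full bands it gives the cost
$Ns^{\omega(\beta)-1+\eps}$, whose exponent cannot be lowered when the field is
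infinite and $N\ge2r$.

Two questions remain open. The stable algorithm has an extra logarithmic factor
in the term $r^2N$, and we do not know whether it can be removed. Also, the
error bound in Theorem \ref{stable} contains a power of $N$ that we have not
tried to minimize, whereas the experiments in \cite{BE} suggest a much weaker
dependence on the size.

\end{document}
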